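\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}

\title{A Square-Root Law for Learning with Nasty Noise,\\ with Applications to Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under nasty noise of rate $\eta$, no classifier can be guaranteed error below $2\eta$. For error $\epsilon=2\eta+\Delta$ and VC-dimension $v$, the classical bounds on the sample size are $\Omega(v/\Delta+\eta/\Delta^2)$ and $O(v/\Delta^2)$. We prove that \emph{every} class requires $\Omega(\sqrt v\,\eta/\Delta^2)$ examples, and that the square root is best possible. In fact we determine the sample complexity of the class of all functions on $v$ points, up to an absolute constant and jointly in $v$, $\eta$, $\Delta$ and the confidence. For direct sums of copies of any class of bounded VC-dimension, the star number determines, up to logarithms, where between $\sqrt v$ and $v$ the coefficient of $\eta/\Delta^2$ lies. For contrastive learning of $N$ points in $d$-dimensional Euclidean space, learners that output a distance need $\tilde\Theta(Nd\epsilon/\Delta^2)$ triples for every $4\le d\le N$. Unrestricted learners need as many when $d\le N^{1/3}$, but polynomially fewer when $d$ is polynomially larger than $\sqrt N$ and $\Delta$ is small.
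\end{abstract}

\section{Preliminaries}

Let $V$ be a dataset of $N$ points. An instance of contrastive learning consists of an anchor $x$ and two other points $y,z$, listed in a fixed order. A distance function $\rho$ labels it according to whether $\rho(x,y)<\rho(x,z)$. As in \cite{alon}, a distance function is any symmetric function with distinct values on distinct pairs. We write $\cH_{\rm all}$ for the class of labelings obtained in this way, and $\cH_{p,d}$ for those with $\rho(x,y)=\|f(x)-f(y)\|_p$ for some $f:V\to\R^d$.

Most of our results concern an arbitrary class $\cH\subseteq\{0,1\}^{\cX}$ on a finite instance space $\cX$. The lower bounds carry over to infinite spaces by restriction.

\subsection{PAC learning with nasty noise}

\begin{definition}[Nasty noise \cite{bek}]
A clean sample of $n$ examples is drawn from a distribution $\cD$ and labeled by a target $h^*\in\cH$. An adversary inspects it and replaces $m$ examples by examples of its choice, possibly identical ones. The only restriction is that $m$ has law $\mathrm{Bin}(n,\eta)$. The learner sees the result, may toss private coins, and outputs a classifier $h:\cX\to\{0,1\}$. It succeeds if $\err(h)=\cD(h\ne h^*)<2\eta+\Delta$. The sample complexity $n_{\cH}$ is the least $n$ at which some learner succeeds with probability at least $1-\delta$ for all $\cD$, $h^*$ and adversaries.
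\end{definition}

Throughout, $\eta,\Delta>0$ and
\[
\epsilon=2\eta+\Delta\le\tfrac18,\qquad \delta\le\delta_0,\qquad L=\ln(1/\delta),
\]
where $\delta_0$ is a small absolute constant. Implied constants are absolute unless we say otherwise.

Our adversaries follow a common convention. They draw $m$ independently of everything else, so that $m\ge m_0:=\lfloor\eta n\rfloor$ with probability at least $1/2$. They treat positions in the sample symmetrically, so samples may be regarded as multisets. One point has the same label under all the targets in use and serves as \emph{padding}. Then $m_0$ replacements suffice to produce an intended sample of size $n$ whenever, padding aside, at most $m_0$ examples have to be removed and at most $m_0$ inserted. An adversary that cannot produce its intended sample changes nothing.

\subsection{Known and new bounds}

Bshouty, Eiron and Kushilevitz \cite{bek} showed that error below $2\eta$ is unattainable. For a class of VC-dimension $v$ they proved the lower bound $\Omega(v/\Delta+\eta/\Delta^2)$ and the upper bound $O((v+L)/\Delta^2)$. Zhao \cite{zhao} combined these with the VC bounds of Alon et al.\ \cite{alon}. For Euclidean contrastive learning this gives $\Omega(Nd/\Delta+\eta/\Delta^2)$ and $O((Nd+L)/\Delta^2)$. These bounds leave open whether the dimension has to appear in the $1/\Delta^2$ term at all.

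For the weaker malicious noise model, it does not. Cesa-Bianchi et al.\ \cite{cb} matched the analogous lower bound, up to logarithms, for the class of all functions on $v$ points. More recently, Blanc \cite{blanc} showed that a hypothesis that is itself randomized can reach expected error $3\eta/2$ under nasty noise, and that heavy points are the obstacle for deterministic hypotheses. We keep the original model, in which the output is a classifier.

We show that under nasty noise the dimension always appears. Let
\begin{equation}\label{eq:Phi}
\Phi(v)=\frac{v}{\Delta}\ln\frac{2\epsilon}{\Delta}
+\frac{\epsilon}{\Delta^2}\left(L+\sqrt{vL}\,\ln\Big(2+\min\Big\{\frac1\epsilon,\frac vL\Big\}\Big)\right).
\end{equation}
Every class of VC-dimension $v\ge3$ needs $\Omega(\Phi(v))$ examples (Theorem~\ref{thm:lower}), and every class on $v$ points can be learned from $O(\Phi(v))$ examples (Theorem~\ref{thm:finite}). So $\Phi$, with both of its logarithms, is the best lower bound that can be stated in terms of the VC-dimension. Section~\ref{sec:class} gives the consequences for direct sums and for contrastive learning.

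Three ingredients are borrowed. A heavy point with balanced labels is the basic adversary of \cite{bek}. Randomizing close votes in order to beat empirical risk minimization is an idea of \cite{cb}. The star number and the minimal-cover argument of Claim~\ref{cl:list} come from the work of Hanneke and Yang \cite{hy} on active learning.

\subsection{VC theory and probability basics}

\begin{definition}[Star number \cite{hy}]
The star number of $\cH$ is the largest $a$ for which there are $h_0,\dots,h_a\in\cH$ and points $x_1,\dots,x_a$ such that, for $1\le i,j\le a$, we have $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.
\end{definition}

\begin{definition}[Direct sum]
Given classes $\cH_1,\dots,\cH_K$ on disjoint sets, called blocks, their direct sum consists of all functions whose restriction to block $i$ lies in $\cH_i$ for every $i$. The direct sum of $K$ copies of $\cH$ is denoted $\cH^{\oplus K}$.
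\end{definition}

\begin{definition}[Constellation]
A $(K,a)$-constellation for $\cH$ consists of two points $x_0,x_1$, of $K$ disjoint sets of $a$ further points, and of a reference labeling of all these points. The sets are called stars and their elements leaves. We require that $\cH$ realize every labeling obtained from the reference by flipping at most one leaf in each star, and possibly $x_1$.
\end{definition}

For example, a shattered set of $v$ points is a $(v-2,1)$-constellation. We use the following published results.

\begin{theorem}[\cite{bek,behw}]\label{thm:old}
If $\cH$ has VC-dimension $v\ge3$, then $n_{\cH}=\Omega(v/\Delta+L/\epsilon)$.
\end{theorem}

\begin{claim}[Binomial and multinomial counts]\label{cl:bin}
Let $Z$ be binomial with $n$ trials and mean $\mu$.
\begin{enumerate}
\item $\Pr[Z\ge\lfloor\mu\rfloor]\ge1/2$ and $\Pr[Z\le\lceil\mu\rceil]\ge1/2$ \cite{kb}.
\item For $y\ge0$, $\Pr[Z\le\mu-y]\le e^{-y^2/(2\mu)}$ and $\Pr[Z\ge\mu+y]\le e^{-y^2/(2\mu+y)}$ (Chernoff).
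\item If $12\le\mu\le n/2$ and $0\le y\le\mu/2$, then $\Pr[Z\le\mu-y]\ge e^{-27-9y^2/\mu}$ \cite{ky}.
\end{enumerate}
Multinomial counts are negatively associated \cite{jp}. In particular, for nonnegative nonincreasing functions of distinct counts, the expected product is at most the product of the expectations.
\end{claim}

\begin{claim}[Relative deviations]\label{cl:vc}
Take a family of sets of VC-dimension $v$ and $n$ independent draws from $\cD$. For a set in the family, let $M$ be the number of draws in it, and let $\mu=\E M$.
\begin{enumerate}
\item With probability at least $1-\delta'$, every set has $\mu-M\le2\sqrt{\mu\,(v\ln(2n+1)+\ln(4/\delta'))}$ \cite{ast}.
\item If $0<\gamma<1$ and $n\ge C(v\ln(1/\epsilon)+L)/(\gamma^2\epsilon)$ for a suitable absolute constant $C$, then with probability at least $1-\delta/2$, every set with $\mu\ge\epsilon n$ has $M\ge(1-\gamma)\mu$ \cite{lls}.
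\end{enumerate}
\end{claim}

\section{Lower Bound}

\subsection{Lower bound for general classes}

\begin{theorem}[Lower bound for every class]\label{thm:lower}
If $\cH$ has VC-dimension $v\ge3$, then $n_{\cH}=\Omega(\Phi(v))$.
\end{theorem}

\begin{theorem}[Lower bound for constellations]\label{thm:const}
If $\cH$ has a $(K,a)$-constellation with $K\ge2$, then $n_{\cH}=\Omega(\Psi(K,a))$, where
\[
\Psi(K,a)=\min\left\{\frac{K\epsilon}{\Delta^2},\ \frac{Ka}{\Delta}+\frac{\sqrt{Ka}\;\epsilon}{\Delta^2}\right\}.
\]
\end{theorem}

Both theorems come from one construction. The adversary picks $J$ heavy points that happen to be undersampled, and disguises them as light points of the opposite label. Each disguise costs slightly less than the error it causes. The learner could recover this loss by finding a few hidden points. But to find even one among $s$ light points, it must contradict about $s/J$ of them. The same sample also arises when nothing is hidden, and then the learner can afford only about $J$ contradictions. The two requirements conflict until $J$ reaches $\sqrt s$.

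\begin{lemma}\label{lem:hide}
There are absolute constants $c_0>0$ and $k_0\in\mathbb N$ with the following property. Suppose $\cH$ has a $(K,a)$-constellation, and put $s=Ka$. Let $J\ge1$ and $k\ge k_0$ be integers with $kJ\le c_0K$ and $s\Delta\le c_0J$, and let
\[
n_1=\frac{c_0J\min\{\eta,1/k\}\ln k}{\Delta^2}.
\]
Then
\begin{enumerate}
\item[(A)] $n_{\cH}\ge\min\{n_1,\ c_0s\ln k/\Delta\}$;
\item[(B)] if $J^2\le c_0sL$, then $n_{\cH}\ge n_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $c_0$ sufficiently small and $k_0$ sufficiently large. Rename the labels so that the reference labeling is zero, and use $x_0$ as padding. Suppose that a learner succeeds with $n<n_1$ examples, and that $n\Delta\le c_0s\ln k$ in case (A). The constellation contains $K+1$ shattered points, so Theorem~\ref{thm:old} gives $n\Delta\ge c_0K\ge J\ln k$. Put
\[
g=\frac{8n\Delta}{J},\quad w=\frac{36g^2}{\ln k},\quad u=10^{-4}g,\quad
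\alpha=\Big\lfloor\frac{Jg}4\Big\rfloor,\quad R=\lceil J(w-g)\rceil+\alpha,\quad b=m_0-\alpha.
\]
Then $g\ge8\ln k$, $w\ge2g$, $\alpha\ge Jg/5$ and $R\le Jw$. Also $Jw\le2304c_0n\min\{\eta,1/k\}$ and $su\le c_0n$. Hence $m_0$ exceeds any desired constant, and
\[
\alpha+R\le m_0/2,\qquad (k+1)Jw+su\le n/200 .
\]

\paragraph{The counts.}
Throw $n$ balls independently into cells. The \emph{weight} of a cell is its expected count, and we use the same symbol for a cell and its count. The cells are
\[
\begin{array}{l|c|c|c|c|c}
\text{cell}&P_1&P_2&H_1,\dots,H_{kJ}&Z_1,\dots,Z_J&B_\ell\text{ for each leaf }\ell\\ \hline
\text{weight}&2m_0-\alpha-R&R&w&w-g&u
\end{array}
\]
together with one cell that takes the remaining weight. Let $\cE$ be the event that
\begin{enumerate}
\item[(i)] $b\le P_1\le2m_0-\alpha-R$ and $P_1+P_2\le2m_0-\alpha$;
\item[(ii)] at least $J$ indices $i$ have $H_i\le w-g$;
\item[(iii)] $\sum_j|Z_j-(w-g)|\le\alpha/2$;
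\item[(iv)] $\sum_\ell B_\ell\le100su$ and $\sum_iH_i+\sum_\ell B_\ell\le n/2$.
\end{enumerate}
The two upper bounds in (i) hold together with probability at least $1/4$. To see this, apply Claim~\ref{cl:bin}(1) first to $P_1+P_2$, and then to $P_1$ conditionally on $P_1+P_2$.

Each of the other five conditions fails with probability at most $0.01$. For $P_1\ge b$ this is Chernoff's bound, since $\E P_1\ge3m_0/2$. For (iv) it is Markov's inequality. For (iii) it is again Markov's inequality, since $\E|Z_j-(w-g)|\le\sqrt w=6g/\sqrt{\ln k}$. For (ii), Claim~\ref{cl:bin}(3) gives $\Pr[H_i\le w-g]\ge e^{-27}k^{-1/4}\ge400/k$. The number of such indices thus has mean at least $400J$. By negative association its variance is at most its mean, so Chebyshev's inequality applies. Therefore $\Pr[\cE]\ge1/5$.

\paragraph{Two worlds.}
Independently of the counts, draw a fair label for $x_1$ and a uniformly random sequence $(y,z)=(y_1,\dots,y_{kJ},z_1,\dots,z_J)$ of leaves lying in distinct stars. In each world we specify a target and send every cell to a point.
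\begin{itemize}
\item In world 0, the leaves with label 1 are the $y_i$. Both $P_1$ and $P_2$ go to $x_1$, and $H_i$ goes to $y_i$.
\item In world 1, the leaves with label 1 are the $y_i$ and the $z_j$. The cell $P_1$ goes to $x_1$, $H_i$ goes to $y_i$, and $Z_j$ goes to $z_j$.
\end{itemize}
In both worlds $B_\ell$ goes to $\ell$ if $\ell$ has label 0, and all other cells go to $x_0$. This defines $\cD$, and the balls form a clean sample from it. Given the clean sample, the adversary draws the cell counts from their conditional law, so we may assume that it knows them.

From now on we work on $\cE$. For a sequence $y'$ of $kJ$ leaves, let $S(y')$ be the sample with
\begin{itemize}
\item $b$ copies of $(x_1,0)$ and $b$ copies of $(x_1,1)$,
\item $H_i$ copies of $(y'_i,1)$ for each $i$, and
\item $B_\ell$ copies of $(\ell,0)$ for each leaf $\ell$ outside $y'$,
\end{itemize}
padded to size $n$. This is possible by (iv).

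In world 0 the adversary intends to show $S(y')$ with $y'=y$. It has to remove $P_1+P_2-b\le m_0$ examples and insert $b\le m_0$.

In world 1, let $i_1<\dots<i_J$ be the first $J$ indices with $H_i\le w-g$. Exchange $y_{i_j}$ with $z_j$ for each $j$, and call the resulting sequence $(y',z')$. The adversary intends to show $S(y')$. Thus the lighter leaf $z_j$ impersonates $y_{i_j}$, while $z'_j=y_{i_j}$, which has weight $w$ and label 1, is hidden. By (i) and (iii), the number of removals is
\[
(P_1-b)+\sum_j\max\{H_{i_j},Z_j\}\le(m_0-R)+J(w-g)+\alpha/2\le m_0 .
\]
The number of insertions is
\[
b+\sum_j(H_{i_j}-Z_j)_++\sum_jB_{z'_j}\le m_0-\alpha/2+\sum_jB_{z'_j}.
\]
So $m_0$ replacements suffice whenever
\begin{equation}\label{eq:afford}
\sum_jB_{z'_j}\le\alpha/2 .
\end{equation}

Given the counts, $(y',z')$ is a fixed permutation of $(y,z)$, and so has the same law. Hence the counts and $y'$ have the same joint law in both worlds. Let $h$ be the output of the learner on $S(y')$, and let $U$ be the set of leaves outside $y'$ on which $h=1$. The label of $x_1$ is independent of all these variables, so conditionally on them $h$ errs on $x_1$ with probability $1/2$. At least one of the events $\cE\cap\{|U|\ge10^4J\}$ and $\cE\cap\{|U|<10^4J\}$ has probability at least $1/10$.

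\paragraph{Many contradicted leaves.}
Suppose it is the first, and consider world 0. If $h$ also errs on $x_1$, then
\[
n\err(h)\ge2m_0-\alpha+u|U|\ge2m_0+\tfrac34Jg>\epsilon n,
\]
because $Jg=8n\Delta$ and $n\Delta\ge\ln k>3$. Taking the event $m\ge m_0$ into account, the learner fails with probability at least $1/40>\delta$.

\paragraph{Few contradicted leaves.}
Suppose it is the second, and consider world 1. Condition on the counts, on $y'$ and on the coins of the learner, with $\cE$ holding and $|U|<10^4J\le s/4$. The sequence $z'$ is still uniform among sequences of leaves in distinct stars not met by $y'$. Given its other entries, each $z'_j$ is uniform on at least $s/2$ leaves. Let $X$ be the number of entries of $z'$ in $U$.

In case (A) we have $Jw=288n\Delta g/\ln k\le288c_0sg$. Hence
\[
\E[Xw]\le\frac{2J|U|w}{s}\le\frac{Jg}{16},\qquad \E\sum_jB_{z'_j}\le200Ju\le\frac\alpha8 .
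\]
By Markov's inequality, with probability at least $1/2$ both $Xw\le Jg/4$ and \eqref{eq:afford} hold.

In case (B), exposing $z'$ one entry at a time gives
\[
\Pr[X=0]\ge(1-2|U|/s)^J\ge e^{-4\cdot10^4J^2/s}\ge\sqrt\delta .
\]
Given $X=0$ and the other entries, each $z'_j$ is uniform on at least $s/4$ leaves. So the conditional mean of $\sum_jB_{z'_j}$ is at most $400Ju\le\alpha/4$. Thus $X=0$ and \eqref{eq:afford} hold together with probability at least $\sqrt\delta/2$.

In either case, if $h$ also errs on $x_1$, then
\[
n\err(h)\ge(2m_0-\alpha-R)+(J-X)w\ge2m_0+\tfrac14Jg-1>\epsilon n .
\]
So the learner fails with probability at least $\frac1{10}\cdot\frac{\sqrt\delta}2\cdot\frac12\cdot\frac12>\delta$.

Averaging over the random target now gives a fixed target and distribution on which the learner fails with probability more than $\delta$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
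Let $r=\eta/\Delta$. Since $\sqrt{vL}\ln(2+v/L)=O(v+L)$, Theorem~\ref{thm:old} gives the result when $r$ is bounded. So assume that $r$ exceeds a large constant, in which case $\epsilon=\Theta(\eta)$. A shattered set gives a constellation with $K=s=v-2$. We treat the three terms of \eqref{eq:Phi} in turn.

\paragraph{The term $\eta L/\Delta^2$.}
Let $n=n_{\cH}$, so that $n\Delta=\Omega(1)$ by Theorem~\ref{thm:old}. Give $x_1$ mass $2\eta+2\Delta$ and a fair label, and give $x_0$ the remaining mass. If $x_1$ is drawn $Z\le2m_0$ times, the adversary shows $\lfloor Z/2\rfloor$ copies of each label. By Claim~\ref{cl:bin}(3),
\[
\delta\ge\frac14\exp\left(-27-\frac{9(2n\Delta+2)^2}{2\eta n}\right).
\]
As $\delta\le\delta_0$, this gives $n=\Omega(\eta L/\Delta^2)$.

\paragraph{The term $v\ln r/\Delta$.}
Let $q=\min\{v,r\}$. Since $v\ln r\le v\ln q+r$, the previous paragraph reduces the claim to $n_{\cH}=\Omega(v\ln q/\Delta)$. By Theorem~\ref{thm:old} we may assume that $q$ is large. Take $k=\lfloor q^{1/4}\rfloor$ and $J=\lfloor c_0K/k\rfloor$. Then
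\[
\frac sJ\le\frac{2q^{1/4}}{c_0},\qquad \frac1\Delta\ge q,\qquad \frac{\min\{\eta,1/k\}}{\Delta}\ge q^{3/4}.
\]
Hence $s\Delta\le c_0J$ and $n_1\ge c_0s\ln k/\Delta$, and Lemma~\ref{lem:hide}(A) proves the claim.

\paragraph{The square-root term.}
If $v/L$ is bounded, this term is $O(\eta L/\Delta^2)$. If $\Delta\sqrt{v/L}\ge c_0^{3/2}/2$, it is $O(v\epsilon\ln(2+1/\epsilon)/\Delta)=O(v/\Delta)$. Otherwise take
\[
J=\big\lfloor\sqrt{c_0sL}\big\rfloor,\qquad k=k_0+\big\lfloor\min\{1/\epsilon,v/L\}^{1/4}\big\rfloor .
\]
Since $v/L$ is large, $J\ge\frac12\sqrt{c_0sL}$ and $kJ\le c_0K$. We also have $s\Delta\le c_0J$ and $1/k=\Omega(\eta)$. Lemma~\ref{lem:hide}(B) gives $n_{\cH}=\Omega(\eta J\ln k/\Delta^2)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
If $K$ or $\eta/\Delta$ is bounded, Theorem~\ref{thm:lower} already gives $\Omega(K\epsilon/\Delta^2)$. Assume that both are large, and take $k=k_0$. Discarding leaves produces a $(K,a')$-constellation for any $1\le a'\le a$.

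First take $J=\lfloor c_0K/k\rfloor$ and $a'=\min\{a,\lfloor c\eta/\Delta\rfloor\}$, where the constant $c$ is small enough that $Ka'\Delta\le c_0J$. Lemma~\ref{lem:hide}(A) gives
\begin{equation}\label{eq:lin}
n_{\cH}=\Omega\big(\min\{K\eta/\Delta^2,\ Ka/\Delta\}\big).
\end{equation}
Next take $a'=\min\{a,K\}$, $s=Ka'$ and $J=\lfloor c_0\sqrt s/k\rfloor$. If $s\Delta\le c_0J$, then Lemma~\ref{lem:hide}(B) gives
\begin{equation}\label{eq:sq}
n_{\cH}=\Omega\big(\sqrt s\,\eta/\Delta^2\big)=\Omega\big(\min\{K,\sqrt{Ka}\}\,\eta/\Delta^2\big).
\end{equation}
Otherwise $\sqrt s=O(s\Delta)$, and \eqref{eq:sq} follows from \eqref{eq:lin}. Adding the two bounds proves the theorem.
\end{proof}

\subsection{Lower bound for contrastive learning}

In this subsection $N\ge16$ and $4\le d\le N$. Both theorems also apply to $\cH_{\rm all}$ with $d=N$, since that class contains $\cH_{2,N}$.

\begin{theorem}[Lower bound for unrestricted learners]\label{thm:any}
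For every real $p>1$,
\[
n_{\cH_{p,d}}=\Omega\left(N\min\Big\{d,\ N^{1/3}+N\sqrt{\Delta/\epsilon}\Big\}\frac{\epsilon}{\Delta^2}\right).
\]
\end{theorem}

\begin{proof}
Fix an integer $1\le D\le d/4$, and let $r=\lfloor N/(4D)\rfloor$. Reserve $D$ groups of four coordinates, each viewed as $\R^2\times\R\times\R$. Let $\omega_1,\dots,\omega_r$ be distinct unit vectors of $(\R^2,\|\cdot\|_p)$. For each group $l$ and all $i,j\le r$, create data points $y_{l,i}=(\omega_i,0,0)$ and $z_{l,j}=(0,j,1)$, which vanish outside group $l$. The remaining data points, at least $N/2$ of them, are anchors.

If an anchor $x$ has coordinates $(u,t,\theta)$ in group $l$, then
\[
\rho(x,z_{l,j})^p-\rho(x,y_{l,i})^p
=|t-j|^p-\|u-\omega_i\|_p^p+\Big[\|u\|_p^p-|t|^p+|\theta-1|^p-|\theta|^p\Big].
\]
Take $u=-\omega_{i_0}$ and $t=j_0$. By strict convexity of the norm, the expression has a unique minimum over $(i,j)$, at $(i_0,j_0)$. The bracket takes every real value as $\theta$ varies. We can therefore make the expression positive for all $(i,j)$, or for all except $(i_0,j_0)$, where it is negative. These choices are independent across anchors and groups, and they survive a small perturbation that makes all distances distinct.

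So each pair $(x,l)$ gives a star of $r^2$ triples. Using two of the stars to supply $x_0$ and $x_1$, we obtain a constellation with $K=\Theta(ND)$ and $Ka=\Theta(N^3/D)$. If $D\le N^{1/3}$, then $\sqrt{Ka}=\Omega(K)$. If $D\le N\sqrt{\Delta/\epsilon}$, then $Ka/\Delta=\Omega(K\epsilon/\Delta^2)$. In both cases Theorem~\ref{thm:const} gives $\Omega(ND\epsilon/\Delta^2)$. Take the largest admissible $D$.
\end{proof}

The model of \cite{zhao} requires the output to come from a distance. That requirement removes the restriction on $d$, even if the output may be embedded in any dimension, or not at all.

\begin{theorem}[Lower bound for learners that output a distance]\label{thm:proper}
Let $p>0$. A learner for $\cH_{p,d}$ whose output always lies in $\cH_{\rm all}$ needs $\Omega(Nd\epsilon/\Delta^2)$ examples.
\end{theorem}

\begin{proof}
By ignoring coordinates, assume $d\le N/2$. Place $d$ landmarks at the standard basis vectors $e_l$. The map $x\mapsto(\|x-e_l\|_p^p)_{l\le d}$ has equal coordinates at $x=\frac12\mathbf 1$. Its Jacobian there is $p2^{1-p}(\mathbf 1\mathbf 1^{\mathsf T}-2I)$, which is invertible. By the inverse function theorem, $\cH_{p,d}$ realizes every ordering of the distances between landmarks and other points.

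In particular, the VC-dimension is at least $(N-d)(d-1)$. By Theorem~\ref{thm:lower} we may assume that $Nd$ and $\eta/\Delta$ exceed large constants. Theorem~\ref{thm:old} then shows that $m_0/(Nd)$ is large for any successful sample size $n$.

\paragraph{The triples.}
Name the landmarks $l_0,l_1,y_1,\dots,y_D$, where $D=d-2$. Among the other points choose a point $o$ and disjoint sets $A_0,A_1$ of equal size $\Theta(N)$. For $\beta\in\{0,1\}$, let $G_\beta$ be the statement $\rho(o,l_\beta)<\rho(o,l_{1-\beta})$. These are the two labels of one triple, which we call the \emph{gate}. For $x\in A_\beta$ and $i\le D$, consider the chain
\begin{equation}\label{eq:chain}
\rho(o,l_\beta)<\rho(x,l_\beta)<\rho(x,y_i)<\rho(x,l_{1-\beta})<\rho(o,l_{1-\beta}).
\end{equation}
Each of its four inequalities is a labeled triple. The outer two are the \emph{links} of $x$, and the inner two form a \emph{couple} on side $\beta$. Each side has $J=|A_0|D=\Theta(Nd)$ couples. The full chain implies $G_\beta$.

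Let $g=\lfloor\sqrt{m_0/(10J)}\rfloor$ and $w=g^2$. As before, weight means expected count. World $\beta$ is defined as follows.
\begin{itemize}
\item The gate has label $G_\beta$ and weight $W=2m_0-J(w-g)-10\sqrt{m_0}$.
\item All links hold and have weight $Dw$. One of them takes the remaining mass and is the padding.
\item In each couple on side $\beta$, both members hold. A uniformly random member has weight $w$, and the other has weight $w-g$.
\item In each couple on side $1-\beta$, a uniformly random member holds and has weight $w$. The other triple has weight zero.
\end{itemize}
These labels are realizable. For $x\in A_{1-\beta}$, make $\rho(x,y_i)$ larger or smaller than both $\rho(x,l_0)$ and $\rho(x,l_1)$, according to the chosen member.

\paragraph{The adversary.}
It intends to show $m_0$ copies of each label of the gate. In a couple on side $\beta$, let $H$ and $Z$ be the counts of the heavier and the lighter member, and call the couple \emph{ambiguous} if $H\le Z$. In each ambiguous couple, independently with probability $1/2$, the adversary removes the heavier member and keeps $H$ copies of the lighter one. In all other cases it removes the lighter member. Either way it removes $Z$ examples and shows $H$ copies of a uniformly random member.

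The intended sample therefore has the same law in both worlds. Choose $\beta$ so that the output $h$ on this sample violates $G_\beta$ with probability at least $1/2$, and work in world $\beta$.

Let $P$ be the count of the gate. With probability at least $3/4$, all of the following hold:
\begin{itemize}
\item $P\ge m_0$ and $P+\sum Z\le2m_0$, and the intended sample has at most $n$ examples before padding;
\item $\Omega(J)$ couples are ambiguous.
\end{itemize}
The first item follows from Chebyshev's inequality. For the second, Claim~\ref{cl:bin}, negative association and Chebyshev's inequality show that, with probability close to one, $\Omega(J)$ couples have $H\le w-g$ and at least $J/3$ have $Z\ge w-g$. The $Z$'s are exchangeable given the $H$'s, so the intersection of these two sets has hypergeometric size. It is $\Omega(J)$ with probability close to one. When both items hold, $m_0$ replacements suffice.

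\paragraph{The error.}
Condition on the counts, the intended sample and $h$, where the two items hold and $h$ violates $G_\beta$. If $h$ violates a link of $x\in A_\beta$, charge $w$ to each of the $D$ couples of $x$. Otherwise, by \eqref{eq:chain}, $h$ violates a member of each couple of $x$. In the ambiguous couples, the identities of the heavier members are still independent fair coins. So with probability at least $1/2$,
\[
n\err(h)\ge W+J(w-g)+\Omega(Jg)\ge2\eta n+\Omega\big(\sqrt{J\eta n}\big),
\]
where we used that $J$ is large. Together with $m\ge m_0$, this happens with probability at least $\frac14\cdot\frac12\cdot\frac12>\delta$. A successful learner must therefore have $n\Delta=\Omega(\sqrt{J\eta n})$, which is the claimed bound.
\end{proof}

\section{Upper Bound}

Throughout this section,
\[
\gamma=\frac{\Delta}{20\epsilon},\qquad G=\frac{n\Delta}{100}.
\]
If $\gamma G\ge10L$, then Claim~\ref{cl:bin}(2) gives
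\begin{equation}\label{eq:budget}
\Pr[m>\eta n+G]\le e^{-G^2/(\epsilon n)}=e^{-\gamma G/5}\le\delta/4 .
\end{equation}

\subsection{Upper bound for empirical risk minimization}

We first record the argument of \cite{bek} with a relative deviation bound in place of an additive one.

\begin{claim}\label{cl:erm}
For a class of VC-dimension $v$, empirical risk minimization succeeds with $O(\epsilon(v\ln(1/\epsilon)+L)/\Delta^2)$ examples.
\end{claim}

\begin{proof}
A minimizer makes at most $m$ mistakes on the corrupted sample, and hence at most $2m$ on the clean one. By \eqref{eq:budget} we may assume $2m<(1-\gamma)\epsilon n$. Now apply Claim~\ref{cl:vc}(2) to the sets $\{h\ne h^*\}$.
\end{proof}

\subsection{Upper bound for a learner with random tolerance}

\begin{theorem}[Upper bound for finite instance spaces]\label{thm:finite}
If $|\cX|=v$, then $n_{\cH}=O(\Phi(v))$ for every $\cH\subseteq\{0,1\}^{\cX}$.
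\end{theorem}

\begin{theorem}[Upper bound for direct sums]\label{thm:sum}
Let $\cH$ be contained in a direct sum of $K$ classes, each of VC-dimension at most $v_0$ and star number at most $a$, where $1\le v_0\le a$. Then
\[
n_{\cH}\le v_0\left(\frac{Ka}{\Delta}+\frac{\sqrt{Ka}\;\epsilon}{\Delta^2}\right)\operatorname{polylog}\frac{Ka}{\Delta\delta}.
\]
\end{theorem}

The two theorems use the same learner, which is based on the following observation.

\begin{claim}\label{cl:list}
Every nonempty subset $\cF$ of a class of star number at most $a$ contains a list of at most $a+1$ functions that realizes every labeled point realized by $\cF$.
\end{claim}

\begin{proof}
Fix $h_0\in\cF$. Choose a minimal family $h_1,\dots,h_j\in\cF$ such that the sets $\{h_i\ne h_0\}$ cover $\bigcup_{h\in\cF}\{h\ne h_0\}$. By minimality, each of these sets has a point that lies in no other. Hence $j\le a$.
\end{proof}

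\paragraph{The learner.}
Its parameters are $0<\lambda\le T$. It treats the $K$ blocks independently, as follows.
\begin{enumerate}
\item For $h\in\cH_i$, let $\xi(h)$ be its number of mistakes on the corrupted examples in the block, minus the minimum of this number over $\cH_i$.
\item Draw a tolerance $\tau\in[\lambda,T]$ with $\Pr[\tau\ge t]=\lambda/t$ for $\lambda\le t\le T$.
\item Apply Claim~\ref{cl:list} to $\{h\in\cH_i:\xi(h)\le\tau\}$, and output a uniformly random member of the list.
\end{enumerate}
Always $\E\xi\le\E\tau=\lambda(1+\ln(T/\lambda))$ for the output. Suppose the block is a single point with both labels allowed, and the majority label wins by $t>0$ votes. Then the learner overrules the majority with probability $\frac12\min\{1,\lambda/t\}$ if $t\le T$, and never otherwise. In this case $\E\xi\le\lambda$.

For $h\in\cH_i$, let $M(h)$ be the number of clean examples in block $i$ on which $h\ne h^*$, and let $\mu(h)$ be $n$ times the mass of that disagreement set. Define
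\[
\sigma(z)=\sqrt{\lambda\min\{z,T\}},\qquad \beta=\frac1{4\sqrt a},\qquad
Y_i=\max_{h\in\cH_i}\Big((1-2\gamma)\mu(h)-M(h)-\beta\sigma(\mu(h))\Big)_+ .
\]
The $Y_i$ depend only on the clean sample. The next lemma says that the randomization pays for undersampling of up to $\beta\sigma(\mu)$ in each block.

\begin{lemma}\label{lem:hedge}
Suppose that each $\cH_i$ has star number at most $a$. Let $\bar\xi\ge\lambda$ bound $\E\xi$ in every block. For every clean sample and every choice of $m$ replacements, with probability at least $1-\delta/2$ over the coins of the learner, its output satisfies
\[
(1-2\gamma)\,n\err(h)\le2m+2\sum_iY_i+7K\bar\xi+6TL .
\]
\end{lemma}

\begin{proof}
Fix a block and omit its index. Let $q$ be the number of examples removed from the block plus the number inserted into it. Let $A(h)$ count those among these $q$ examples that lie at points where $h=h^*$. Put $t=\xi(h^*)$.

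On the clean sample, $h$ makes $M(h)$ more mistakes than $h^*$. A removal or insertion changes this difference by at most one, and only at a point where $h\ne h^*$. Therefore
\begin{equation}\label{eq:count}
M\le q-A+\xi-t ,
\end{equation}
where we drop the argument $h$.

The function $\sigma$ is nondecreasing and subadditive, and $\sigma(z)\le(\lambda+z)/2$. By the definition of $Y$,
\[
\mu/2\le(1-2\gamma)\mu\le M+\beta\sigma(\mu)+Y .
\]
It follows that $\sigma(\mu)\le2\sigma(M)+\lambda+\beta\sigma(\mu)+Y$. Since $\beta\le1/2$ and $M\le q+\xi$, this gives $\sigma(\mu)\le4\sigma(q)+2\xi+4\lambda+2Y$. Substituting back and using \eqref{eq:count},
\begin{equation}\label{eq:block}
(1-2\gamma)\mu\le q-A-t+\frac{\sigma(q)}{\sqrt a}+2\xi+2\lambda+2Y .
\end{equation}

Now let $h$ be the random output in the block, and put $A'=\min\{A,T\}$. We claim that
\begin{equation}\label{eq:gain}
t+\lambda+\tfrac12\E A'\ge\frac{\sigma(q)}{\sqrt a}.
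\end{equation}
This is clear if $q=0$. It is also clear if $t>T$, because $\sigma(q)\le T$. Otherwise $\tau\ge t$ has probability at least $\lambda/(t+\lambda)$. When it occurs, the list contains the true label of every point, so the output is correct at each point with probability at least $1/(2a)$. Since $A'\ge A\min\{q,T\}/q$,
\[
\tfrac12\E A'\ge\frac{\lambda\min\{q,T\}}{4a(t+\lambda)}=\frac{\sigma(q)^2}{4a(t+\lambda)} .
\]
The inequality of arithmetic and geometric means now gives \eqref{eq:gain}.

Combining \eqref{eq:block} and \eqref{eq:gain},
\[
(1-2\gamma)\mu\le q+\big(\tfrac12\E A'-A'\big)+2\xi+3\lambda+2Y .
\]
We sum this over the blocks, where $\sum q\le2m$. A random variable $X\in[0,T]$ satisfies $\E e^{X/T}\le e^{2\E X/T}$ and $\E e^{-X/T}\le e^{-\E X/(2T)}$. The blocks are treated independently, and both $A'$ and $\xi$ lie in $[0,T]$. Hence each of
\[
\sum\big(\tfrac12\E A'-A'\big)\le2TL,\qquad \sum\xi\le2K\bar\xi+2TL
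\]
fails with probability at most $e^{-2L}\le\delta/4$. The lemma follows.
\end{proof}

We will always take $T=G/L$. The learner then succeeds with probability at least $1-\delta$ provided that
\begin{equation}\label{eq:suff}
\gamma G\ge10L,\qquad K\bar\xi\le G,\qquad \Pr\Big[\sum_iY_i>3G\Big]\le\delta/4 .
\end{equation}
Indeed, \eqref{eq:budget} and Lemma~\ref{lem:hedge} give $(1-2\gamma)\err(h)\le2\eta+0.21\Delta$, whereas $(1-2\gamma)\epsilon=2\eta+0.9\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Make each point a block with both labels allowed, so that $K=v$ and $a=1$. Take $\bar\xi=\lambda=G/(v+L)$. Let
\[
\Lambda=\ln\big(2+\min\{1/\epsilon,v/L\}\big),\qquad \kappa=\gamma\sqrt{\lambda T}=\frac{\gamma G}{\sqrt{(v+L)L}} .
\]
Let $n$ be a sufficiently large constant times $\Phi(v)$. Then $G$ is at least a large multiple of $v\ln(1/\gamma)$, and $\gamma G$ is at least a large multiple of $L+\sqrt{vL}\,\Lambda$. Since $1/\gamma\ge\ln(1/\gamma)$, and since $\Lambda\le\ln3$ when $v\le L$, we may assume
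\[
\gamma G\ge10L,\qquad \lambda\ge32\ln(1/\gamma),\qquad \kappa\ge\max\{13,2\Lambda\}.
\]
Only the last condition of \eqref{eq:suff} remains to be checked.

Let $x$ have expected count $\mu_x>0$ and clean count $M_x$, and write $\sigma_x=\sigma(\mu_x)$. Then $Y_x=(\mu_x-M_x-\sigma_x/4-2\gamma\mu_x)_+$. By Claim~\ref{cl:bin}(2), for all $y\ge0$,
\[
\Pr[Y_x>y]\le\exp\left(-\frac{(\sigma_x/4+2\gamma\mu_x+y)^2}{2\mu_x}\right)\le\pi_xe^{-2\gamma y},
\qquad \pi_x:=\exp\left(-\frac{\sigma_x^2}{32\mu_x}-\frac{\gamma\sigma_x}2\right).
\]
Integrating gives $\E e^{\gamma Y_x}\le1+\pi_x$. By negative association and Markov's inequality, with probability at least $1-\delta/4$,
\[
\gamma\sum_xY_x\le\sum_x\pi_x+2L .
\]
It suffices to show that $\sum_x\pi_x\le2\gamma G$.

\paragraph{Points with $\mu_x\le T$.}
Here $\pi_x\le e^{-\lambda/32}\le\gamma$. These points contribute at most $\gamma v\le\gamma G$.

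\paragraph{Points with $\mu_x>T$.}
Here $\sigma_x=\kappa/\gamma$, and $e^{-\kappa/2}\le e^{-\Lambda}\le\max\{\epsilon,L/v\}$. If $e^{-\kappa/2}\le L/v$, these points contribute at most $L\le\gamma G$. Otherwise $e^{-\kappa/2}\le\epsilon$. Using $e^{-z}\le1/z$ and $\sum_x\mu_x=n$, they then contribute at most
\[
\frac{32n\gamma^2\epsilon}{\kappa^2}=\frac{160\gamma G}{\kappa^2}\le\gamma G .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Let $\ell=2\ln(K+1)+2$ and $\lambda=G/((K+L)\ell)$. Then $T/\lambda\le(K+1)\ell$, so $1+\ln(T/\lambda)\le\ell$. We may take $\bar\xi=\lambda\ell\le G/K$.

Let $\Lambda=v_0\ln(2n+1)+\ln(16K/\delta)$. By Claim~\ref{cl:vc}(1) and a union bound over the blocks, with probability at least $1-\delta/4$ every $h$ in every block satisfies $\mu-M\le2\sqrt{\mu\Lambda}$. Suppose that
\begin{equation}\label{eq:cond}
\beta^2\lambda\ge4\Lambda,\qquad \beta\gamma\sqrt{\lambda T}\ge\Lambda .
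\end{equation}
Then $\beta\sigma(\mu)+2\gamma\mu\ge2\sqrt{\mu\Lambda}$ for all $\mu$. For $\mu\le T$ this follows from the first inequality, and for $\mu>T$ from the second together with the inequality of arithmetic and geometric means. So all $Y_i$ vanish.

The conditions \eqref{eq:cond} are equivalent to
\[
G\ge64a\Lambda(K+L)\ell,\qquad \gamma G\ge4\Lambda\sqrt{a(K+L)L\ell}.
\]
They imply $\gamma G\ge10L$, and they hold for some $n$ within the stated bound. This establishes \eqref{eq:suff}.
\end{proof}

\section{Class-dependent Sample Complexity}\label{sec:class}

Theorems~\ref{thm:lower} and \ref{thm:finite} match.

\begin{theorem}[Square-root law]
For every $v\ge3$, the minimum of $n_{\cH}$ over all classes of VC-dimension $v$ is $\Theta(\Phi(v))$. The class of all functions on $v$ points has sample complexity of this order.
\end{theorem}

For direct sums, the star number measures the distance from this minimum.

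\begin{theorem}[Direct sums]
Let $\cH$ be any class of VC-dimension $v_0\ge1$ and star number $a$, and let $K\ge4$. Then
\[
\Omega\big(\Psi(K,a)\big)\le n_{\cH^{\oplus K}}\le v_0\,\Psi(K,a)\operatorname{polylog}\frac{Ka}{\Delta\delta}.
\]
The upper bound is attained by a learner whose output lies in $\cH^{\oplus K}$.
\end{theorem}

\begin{proof}
Take a star from each copy, and use two of them to supply $x_0$ and $x_1$. This gives a $(K-2,a)$-constellation, so Theorem~\ref{thm:const} applies. The direct sum has VC-dimension $Kv_0$. For the upper bound, use the better of Claim~\ref{cl:erm} and Theorem~\ref{thm:sum}.
\end{proof}

For example, let $\cH$ consist of the empty set and the singletons on $a$ points. Then $\cH^{\oplus v}$ has VC-dimension $v$, and for small $\Delta$ the coefficient of $\epsilon/\Delta^2$ is $\min\{v,\sqrt{va}\}$ up to logarithms. So every power of $v$ between $\sqrt v$ and $v$ occurs.

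\begin{corollary}[Contrastive learning]
Fix $\delta$ and an even integer $p\ge2$, on which the constants may depend. Let $N\ge16$ and $4\le d\le N$. The following hold for $\cH_{p,d}$, and for $\cH_{\rm all}$ with $d=N$.
\begin{enumerate}
\item Among learners that output a distance, the optimal sample size lies between $\Omega(Nd\epsilon/\Delta^2)$ and $O(Nd\epsilon\ln(1/\epsilon)/\Delta^2)$.
\item The same bounds hold for unrestricted learners whenever $d\le N^{1/3}+N\sqrt{\Delta/\epsilon}$.
\item If $\Delta\le\epsilon N^{-3/2}$, an unrestricted learner needs only $O(N^{3/2}\epsilon\ln N/\Delta^2)$ examples. Every learner that outputs a distance then needs $\Omega(d/(\sqrt N\ln N))$ times as many.
\end{enumerate}
\end{corollary}

\begin{proof}
The VC-dimension is $O(Nd)$ by \cite{alon}, so Claim~\ref{cl:erm} gives the upper bound in the first two parts. The lower bounds are Theorems~\ref{thm:proper} and \ref{thm:any}. For the third part, there are fewer than $N^3$ triples. If $\epsilon/\Delta\ge N^{3/2}$, then $\Phi(N^3)=O(N^{3/2}\epsilon\ln N/\Delta^2)$, and Theorem~\ref{thm:finite} applies.
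\end{proof}

For odd $p\ge3$, the VC bound of \cite{alon} adds a factor $\ln N$ to the upper bound in the first two parts.

One range is not settled here, namely unrestricted learners when $d\gg N^{1/3}$ and $\Delta\ll\epsilon d^2/N^2$. For arbitrary distances and $\Delta\le\epsilon N^{-3/2}$, we have shown that the coefficient of $\epsilon/\Delta^2$ lies between $\Omega(N^{4/3})$ and $O(N^{3/2}\ln N)$, but we do not know its exponent.

\begin{thebibliography}{99}
\bibitem{alon} Alon, Noga, Dmitrii Avdiukhin, Dor Elboim, Orr Fischer, and Grigory Yaroslavtsev. ``Optimal sample complexity of contrastive learning.'' arXiv:2312.00379 (2023).

\bibitem{ast} Anthony, Martin, and John Shawe-Taylor. ``A result of Vapnik with applications.'' Discrete Applied Mathematics 47 (1993): 207--217.

\bibitem{blanc} Blanc, Guy. ``Robust learning with optimal error.'' arXiv:2604.02555 (2026).

\bibitem{behw} Blumer, Anselm, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. ``Learnability and the Vapnik--Chervonenkis dimension.'' Journal of the ACM 36.4 (1989): 929--965.

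\bibitem{bek} Bshouty, Nader H., Nadav Eiron, and Eyal Kushilevitz. ``PAC learning with nasty noise.'' Theoretical Computer Science 288.2 (2002): 255--275.

\bibitem{cb} Cesa-Bianchi, Nicol\`o, Eli Dichterman, Paul Fischer, Eli Shamir, and Hans Ulrich Simon. ``Sample-efficient strategies for learning in the presence of noise.'' Journal of the ACM 46.5 (1999): 684--719.

\bibitem{hy} Hanneke, Steve, and Liu Yang. ``Minimax analysis of active learning.'' Journal of Machine Learning Research 16 (2015): 3487--3602.

\bibitem{jp} Joag-Dev, Kumar, and Frank Proschan. ``Negative association of random variables with applications.'' Annals of Statistics 11.1 (1983): 286--295.

\bibitem{kb} Kaas, Rob, and Jan M. Buhrman. ``Mean, median and mode in binomial distributions.'' Statistica Neerlandica 34.1 (1980): 13--18.

\bibitem{ky} Klein, Philip, and Neal E. Young. ``On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms.'' SIAM Journal on Computing 44.4 (2015): 1154--1172.

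\bibitem{lls} Li, Yi, Philip M. Long, and Aravind Srinivasan. ``Improved bounds on the sample complexity of learning.'' Journal of Computer and System Sciences 62.3 (2001): 516--527.

\bibitem{zhao} Zhao, Ziruo. ``Contrastive learning with nasty noise.'' arXiv preprint (February 2025).
\end{thebibliography}

\end{document}
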